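# Greedy Solvable Knapsacks: Linear Time Identification and Best Matroidal Relaxations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A 0-1 knapsack with $n$ items of positive weight is greedy solvable when its feasible sets form a matroid. Every matroid containing the feasible sets yields a Lagrangean bound at least as good as the linear programming bound. Amado and Barcia identified one family of greedy solvable knapsacks and computed one such bound in $O(n^2)$ time. They asked whether a best matroidal relaxation exists and can be built in polynomial time.

We first show that all greedy solvable knapsacks can be identified in $O(n)$ operations, without sorting the weights.

We then answer their question for any given positive profits. A matroid giving the least bound, among all matroids that contain the feasible sets, can be built in $O(n\log^2 n)$ operations. The same time suffices if the relaxation must itself be a greedy solvable knapsack. When every item fits on its own, the best bound over all matroids is at most $2-1/R$ times the optimum, where $R$ is the largest size of a feasible set, and this factor is sharp. Finding the best bound from an intersection of two matroids is NP-hard.

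KEYWORDS: 0-1 knapsack, matroids, Lagrangean relaxation, parametric search.

## 1. INTRODUCTION

Consider items $\mathcal N=\{1,\dots,n\}$ with positive integer weights $a_i$ and positive real profits $c_i$, and an integer capacity $b$. Throughout we assume $a_i\le b$ for all $i$. We write $a(I)=\sum_{i\in I}a_i$, and likewise for other vectors. The notation $I+e$, $I-e$ stands for adding or removing an item. The *feasible* sets and the optimal value are

$$\mathcal K=\{I\subseteq\mathcal N: a(I)\le b\},\qquad z=\max\{c(I):I\in\mathcal K\}.$$

The *rank* $r(S)$ is the largest size of a feasible subset of $S$, and $R=r(\mathcal N)$. Running times count arithmetic operations and comparisons.

A nonempty family $\mathcal M$ closed under taking subsets is a *matroid* if, for $I,I'\in\mathcal M$ with $|I|<|I'|$, some $e\in I'\setminus I$ has $I+e\in\mathcal M$. Following Amado & Barcia (1992), the knapsack is *greedy solvable* if $\mathcal K$ is a matroid.

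A *list* $L=(e_1,\dots,e_m)$ is a sequence of distinct items, with prefixes $P_k=\{e_1,\dots,e_k\}$. The *greedy set* of $\mathcal M$ for $L$ is obtained by scanning $L$ and accepting each item that keeps the accepted set in $\mathcal M$. We use the following classical facts, see Edmonds (1971).

**Proposition 1.1:** Let $G$ be the greedy set of a matroid $\mathcal M$ for $L$.

(a) $G\cap P_k$ is a largest member of $\mathcal M$ contained in $P_k$.

(b) If $d\in\mathbb R^n$ and $L$ lists the items with $d_i>0$ by nonincreasing $d_i$, then $G$ maximizes $d(I)$ over $\mathcal M$.

**Definition 1.2:** A *relaxation* is a family $\mathcal M$ with $\mathcal K\subseteq\mathcal M\subseteq 2^{\mathcal N}$. It is *matroidal* if it is a matroid. Its dual function and its bound are

$$w_{\mathcal M}(u)=\max_{I\in\mathcal M}\{c(I)+u(b-a(I))\},\qquad z(\mathcal M)=\min_{u\ge0}w_{\mathcal M}(u).$$

Linear programming duality gives $z(\mathcal M)=\max\{cx:x\in\operatorname{conv}\mathcal M,\ ax\le b\}$. Hence $z(\mathcal M)$ is continuous in $c$ and lies between $z$ and the linear programming bound $z_{lp}=z(2^{\mathcal N})$.

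Amado & Barcia (1992) construct one relaxation $\mathcal M$ that is a greedy solvable knapsack. They prove $z(\mathcal M)<z_{lp}$ under a non-degeneracy hypothesis, and compute $z(\mathcal M)$ in $O(n^2)$ time by the method of Camerini & Vercellis (1984). They leave open whether there is a best matroidal relaxation and whether it can be built in polynomial time.

"Best" cannot mean smallest for inclusion. Each infeasible set $C$ is excluded by the matroidal relaxation $\{I:|I\cap C|\le|C|-1\}$, so a smallest one exists only if $\mathcal K$ is already a matroid. We therefore fix the profits and compare bounds. Let

- $z^*$ be the least $z(\mathcal M)$ over all matroidal relaxations;
- $z^\circ$ be the least $z(\mathcal M)$ over the relaxations that are greedy solvable knapsacks, with any weights and capacity.

**Example 1.3:** Let $a=(1,8,4,4,2,2)$, $b=8$ and $c=(9,8,4,4,2,2)$. Then $z=15$ and $z_{lp}=16$. The constraints

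$$x_1+x_2\le1,\qquad x_1+\dots+x_4\le2,\qquad x_1+\dots+x_6\le3$$

define a matroidal relaxation whose best member has profit 15, so $z^*=z$. We shall see that $z^\circ=z_{lp}$.

Our main results are Propositions 4.4 and 4.6. They compute $z^*$ and $z^\circ$, with relaxations attaining them, in $O(n\log^2n)$ operations and with no non-degeneracy hypothesis. Thus the best relaxation is obtained in less than the $O(n^2)$ time previously given for a particular one. Section 3 identifies greedy solvable knapsacks in linear time, and Section 5 determines some limits of the method.

On identification, Wolsey (1975) gave a necessary and sufficient condition for a knapsack to be a matroid, and Giles & Kannan (1980) characterized the matroids that arise. Cerdeira & Barcia (1995) turned Wolsey's condition into a polynomial algorithm for arbitrary knapsacks. Our contribution here is the linear running time.

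On relaxations, Amado & Barcia (1993, 1996) developed their bounds further, and Martello & Toth (1997) used a cardinality constraint on all the items. Del Pia, Linderoth & Zhu (2021) show that separating extended cover inequalities is NP-complete, but polynomial at a vertex of the linear relaxation. That problem asks for some violated inequality rather than for the best bound. De Vries & Vohra (2019) study the opposite approximation, by matroids contained in an independence system. We know of no earlier method that optimizes the bound over all matroidal relaxations.

## 2. NESTED MATROIDS CONTAINING A KNAPSACK

We begin with a known fact: cardinality constraints on a chain of sets define a matroid, usually called a nested matroid.

**Lemma 2.1:** For any list $L$ and integers $\rho_k\ge0$, the family $\{I\subseteq\mathcal N:|I\cap P_k|\le\rho_k\text{ for all }k\}$ is a matroid.

*Proof:* Take members $I,I'$ with $|I|<|I'|$. An item of $I'\setminus I$ that is outside $L$ can be added to $I$. If there is none, let $e_j$ be the last item of $I'\setminus I$. For $k\ge j$ we have $I'\setminus P_k\subseteq I\setminus P_k$, so $|I\cap P_k|<|I'\cap P_k|\le\rho_k$. Thus $e_j$ can be added. □

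**Definition 2.2:** For a list $L$, with $P_0=\emptyset$, put

$$\mathcal M(L)=\{I\subseteq\mathcal N:|I\cap P_k|\le r(P_k)\text{ for all }k\},\qquad J(L)=\{e_k:r(P_k)>r(P_{k-1})\}.$$

One item raises the rank by at most one, so $|J(L)\cap P_k|=r(P_k)$. The set $J(L)$ need not be feasible. These are the prefix constraints of Edmonds' analysis of the greedy algorithm, applied here to a rank function that need not be submodular.

**Proposition 2.3:** For every list $L$ the following hold.

(a) $\mathcal M(L)$ is a matroidal relaxation, and its greedy set for $L$ is $J(L)$.

(b) Let $G$ be the greedy set for $L$ of any matroidal relaxation. Then $|G\cap P_k|\ge r(P_k)$ for all $k$. If $G$ is feasible, then $G=J(L)$.

(c) $J(L)$ can be computed in $O(n\log n)$ operations.

*Proof:* (a) Feasible sets satisfy the constraints, and Lemma 2.1 applies. By induction the greedy algorithm holds $r(P_{k-1})$ items when it reaches $e_k$. As $r(P_j)$ is nondecreasing in $j$, it accepts $e_k$ iff $r(P_k)>r(P_{k-1})$.

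(b) The inequality follows from Proposition 1.1(a), since the matroid contains $\mathcal K$. If $G$ is feasible we also have $|G\cap P_k|\le r(P_k)$ for all $k$, so $G=J(L)$.

(c) We use the rule of Moore (1968). Before reaching $e_k$, keep a heap $X$ of $r(P_{k-1})$ lightest items of $P_{k-1}$. A feasible subset of $P_k$ of size $|X|+1$ must contain $e_k$, so it weighs at least $a(X+e_k)$. Hence the rank increases iff $X+e_k$ is feasible, and then $X+e_k$ is a lightest subset of $P_k$ of its size. Otherwise we insert $e_k$ and delete a heaviest item. Each step takes $O(\log n)$ operations. □

## 3. IDENTIFYING GREEDY SOLVABLE KNAPSACKS

In this section $L$ lists all the items by nonincreasing weight, with ties broken by index. The case $b'=b$ of the next statement is a form of Wolsey's condition.

**Proposition 3.1:** There is a matroid $\mathcal M$ with $\mathcal K\subseteq\mathcal M\subseteq\{I:a(I)\le b'\}$ iff $a(J(L))\le b'$. In particular, $\mathcal K$ is greedy solvable iff $J(L)$ is feasible, and then $\mathcal K=\mathcal M(L)$.

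*Proof:* By Propositions 1.1(b) and 2.3(a), $J(L)$ is a heaviest member of $\mathcal M(L)$. So $\mathcal M(L)$ works when $a(J(L))\le b'$.

Conversely, the greedy set $G$ of such an $\mathcal M$ satisfies $|G\cap P_k|\ge|J(L)\cap P_k|$ for all $k$. Summation by parts gives $a(J(L))\le a(G)\le b'$. □

Now let $G$ be the greedy set of $\mathcal K$ for $L$. Cut $L$ into consecutive runs

$$G_1,U_1,G_2,U_2,\dots,G_t,U_t,G_{t+1}$$

of accepted items ($G_i$) and rejected items ($U_i$). Only $G_{t+1}$ may be empty. Let $S_i$ be the prefix ending with $U_i$, and let $\rho_i=|G\cap S_i|$. Put $S_0=\emptyset$ and $\rho_0=0$.

A prefix ending in $U_i$ is contained in $S_i$, and a prefix ending in $G_{i+1}$ is $S_i$ together with accepted items. Consequently, for any set $I$,

$$|I\cap S_i|\le\rho_i\ \text{ for all }i\quad\Longrightarrow\quad|I\cap P_k|\le|G\cap P_k|\ \text{ for all }k.\tag{1}$$

The following description is a form of the characterization of Giles & Kannan (1980). We prove it in the form needed later.

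**Proposition 3.2:** If $\mathcal K$ is greedy solvable, then $t\le2$. Moreover, a family containing all singletons is a greedy solvable knapsack iff it can be written as

$$\{I:|I\cap S_1|\le\rho_1,\ |I\cap S_2|\le\rho_2\},\qquad S_1\subseteq S_2\subseteq\mathcal N,\quad 0\le\rho_1\le\rho_2,$$

with integers $\rho_1,\rho_2$ and one of the following conditions:

(i) $S_1=S_2$ and $\rho_1=\rho_2$;

(ii) $\rho_2=\rho_1+1$;

(iii) $|S_2\setminus S_1|=\rho_2-\rho_1+1$.

*Proof:* Let $\mathcal K$ be greedy solvable. Then $G=J(L)$ and $\mathcal K=\mathcal M(L)$. By (1), $\mathcal K$ is defined by the $t$ constraints $|I\cap S_i|\le\rho_i$. If $t\le1$ we have type (i).

Let $t\ge2$, $x\in G_1$ and $y\in U_1$. Since $a(G_1)+a_y>b\ge a(G)$, we have

$$a_x\ge a_y>a(G\setminus G_1).$$

If $t\ge3$, choose $y'\in U_2$ and $y''\in U_3$. If $t=2$ and $|G_2|,|U_2|\ge2$, choose distinct $y',y''\in U_2$. In both cases $a_{y'}+a_{y''}\le a(G\setminus G_1)<a_x$. So $G-x+y'+y''$ is feasible and larger than $G$, contradicting Proposition 1.1(a). Thus $t=2$, and either $|G_2|=1$, giving (ii), or $|U_2|=1$, giving (iii).

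Conversely, these families are matroids by Lemma 2.1. On $S_2$ they are the knapsacks with the following data.

| Type | Weight on $S_1$ | Weight on $S_2\setminus S_1$ | Capacity |
|---|---|---|---|
| (i) | $1$ | none | $\rho_1$ |
| (ii), with $k=\rho_2$ | $k+1$ | $k$ | $k^2+k-1$ |
| (iii), with $k=\rho_2-\rho_1+1$ | $k$ | $1$ | $k\rho_1+k-1$ |

To include the other items, give them weight 1, multiply the weights above by $n+1$, and replace the capacity $\beta$ by $(n+1)\beta+n$. □

**Proposition 3.3:** Whether $\mathcal K$ is greedy solvable can be decided in $O(n)$ operations from unsorted weights. If it is, the description of Proposition 3.2 is found in the same time.

*Proof:* We claim that $\mathcal K$ is greedy solvable iff $t\le2$ and $r(S_i)=\rho_i$ for all $i\le t$. Necessity follows from Propositions 3.2 and 1.1(a). For sufficiency, (1) gives $r(P_k)=|G\cap P_k|$ for all $k$. So $J(L)=G$ is feasible and Proposition 3.1 applies.

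Given unsorted items and a key, the longest prefix in key order that fits a given capacity is found in linear time by repeated median selection, as in Balas & Zemel (1980). This yields $G_1$. The run $U_1$ consists of the remaining items heavier than $b-a(G_1)$. The runs $G_2,U_2,G_3$ are found in the same way, and we answer no if any item is left. At most two ranks remain to be checked. Each is the length of a longest fitting prefix in nondecreasing order of weight, so it also takes linear time. □

## 4. BEST MATROIDAL RELAXATIONS FOR KNAPSACK PROBLEMS

Our first step shows that the bound of a relaxation depends on a single number. Call $\mathcal M$ *exact at* $u\ge0$ if $w_{\mathcal M}(u)=w_{\mathcal K}(u)$, that is, if some maximizer in $w_{\mathcal M}(u)$ is feasible. The function $w_{\mathcal K}$ is convex and nondecreasing. The monotonicity argument in the next proof goes back to Everett (1963).

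**Lemma 4.1:** For every relaxation $\mathcal M$ there is $u(\mathcal M)\ge0$ such that $\mathcal M$ is exact precisely on $[u(\mathcal M),\infty)$. For $u>u(\mathcal M)$ every maximizer is feasible, and

$$z(\mathcal M)=w_{\mathcal K}(u(\mathcal M)).$$

*Proof:* The set of exact multipliers is closed. It is nonempty, since $\emptyset$ is the maximizer for large $u$.

Let $I$ be a feasible maximizer at $u$, and let $I'$ be any maximizer at $u'>u$. Adding the two optimality inequalities gives $(u'-u)(a(I)-a(I'))\ge0$, so $I'$ is feasible. This proves the first two assertions.

Below $u(\mathcal M)$ every maximizer has $b-a(I)<0$, so $w_{\mathcal M}$ decreases there. From $u(\mathcal M)$ on it equals the nondecreasing function $w_{\mathcal K}$. □

We may therefore look for the matroid that becomes exact first. Put $d_i(u)=c_i-ua_i$. Let $L(u)$ list the items with $d_i(u)>0$ by nonincreasing $d_i(u)$, breaking ties by smaller weight and then by index. Write $J(u)=J(L(u))$.

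**Lemma 4.2:** A matroidal relaxation is exact at $u$ iff $J(u)$ is feasible and is its greedy set for $L(u)$.

*Proof:* The tie rule gives $L(u+\varepsilon)=L(u)$ for small $\varepsilon>0$. So the greedy set $G$ is a maximizer both at $u$ and at $u+\varepsilon$. If $G$ is feasible, the relaxation is exact at $u$. Conversely, exactness at $u$ makes $G$ feasible, by Lemma 4.1 applied at $u+\varepsilon$. Then $G=J(u)$ by Proposition 2.3(b). □

To locate the first exact multiplier we use the parametric search of Megiddo (1983), in the following form due to Cole (1987). Suppose that the order of $n$ keys depends on an unknown number $v$. Suppose also that each comparison is settled by one query "is $u_0\ge v$?", where $u_0$ is computed from the two keys in constant time. Then the keys can be sorted with $O(\log n)$ queries and $O(n\log n)$ other operations.

**Lemma 4.3:** Suppose a test on $u\ge0$ depends only on $L(u)$, takes $O(n\log n)$ operations, and succeeds precisely on a half-line $[v,\infty)$. Then $v$ can be found in $O(n\log^2n)$ operations.

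*Proof:* After testing $u=0$ we may assume $v>0$. Sort the lines $d_1,\dots,d_n$ and the zero line by their values just to the left of $v$, ordering identical lines by index. Parallel lines are compared directly. The order of two lines crossing at $u_0$ is settled by whether $u_0\ge v$. This is false for $u_0\le0$, and otherwise the test decides it. By Cole's theorem the sorting takes $O(n\log^2n)$ operations.

The list $L(u)$ changes at $v$, so two nonparallel lines meet there. All the lines between them in the sorted order pass through the same point. Hence two consecutive nonparallel lines cross at $v$. Bisection over the at most $n$ crossing values of consecutive lines finds $v$ with $O(\log n)$ more tests. □

We can now prove the main result.

**Proposition 4.4:** The multipliers $u\ge0$ for which $J(u)$ is feasible form a half-line $[u^*,\infty)$. The matroid $\mathcal M^*=\mathcal M(L(u^*))$ gives the least bound among all matroidal relaxations of $\mathcal K$, and

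$$z^*=z(\mathcal M^*)=c(J(u^*))+u^*\bigl(b-a(J(u^*))\bigr).$$

Both $\mathcal M^*$ and $z^*$ can be computed in $O(n\log^2n)$ operations.

*Proof:* By Lemma 4.2, if some matroidal relaxation is exact at $u$, then $J(u)$ is feasible. Conversely, if $J(u)$ is feasible, then $\mathcal M(L(u))$ is exact at $u$, by Proposition 2.3(a) and Lemma 4.2.

So the set in question is the union of the finitely many half-lines $[u(\mathcal M),\infty)$, taken over all matroidal relaxations. It is therefore a half-line $[u^*,\infty)$, and $u^*=\min_{\mathcal M}u(\mathcal M)=u(\mathcal M^*)$. For every matroidal relaxation, Lemma 4.1 gives

$$z(\mathcal M)=w_{\mathcal K}(u(\mathcal M))\ge w_{\mathcal K}(u^*)=z(\mathcal M^*).$$

The formula holds because $J(u^*)$ is a maximizer for $\mathcal M^*$ at $u^*$. The running time follows from Proposition 2.3(c) and Lemma 4.3. □

Parametric search is needed only for speed. Bisecting all the crossing values by repeated median selection gives a simple $O(n^2)$ algorithm.

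A cover inequality, an extended cover inequality and the maximum cardinality constraint of Martello & Toth (1997) each define a matroidal relaxation. So does any laminar family of valid inequalities $\sum_{i\in S}x_i\le\rho$ with integer $\rho$. Hence $z^*$ is at least as good as each of the resulting bounds. Bounds that use branching, or a lower limit on the cardinality, are outside this comparison.

We can also replace the non-degeneracy hypothesis of Amado & Barcia by an exact condition for strict domination. Put $u_{lp}=u(2^{\mathcal N})$. This is positive whenever $\mathcal N$ is infeasible.

**Corollary 4.5:** Suppose $\mathcal N$ is infeasible, and let $J^-$ be the set $J(u)$ for $u$ just below $u_{lp}$. Some matroidal relaxation improves on $z_{lp}$ iff $a(J^-)<b$.

*Proof:* If $a(J^-)>b$, then $u^*=u_{lp}$ and $z^*=z_{lp}$. Otherwise $u^*<u_{lp}$, and $w_{\mathcal K}$ has slope $b-a(J^-)$ just below $u_{lp}$. As $w_{\mathcal K}$ is convex and nondecreasing, $w_{\mathcal K}(u^*)<w_{\mathcal K}(u_{lp})$ iff this slope is positive. □

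The matroid $\mathcal M^*$ need not be a knapsack. We now treat the narrower class from which Amado & Barcia take their relaxations.

**Proposition 4.6:** The bound $z^\circ$, and a greedy solvable knapsack attaining it, can be computed in $O(n\log^2n)$ operations.

*Proof:* By Lemmas 4.1 and 4.2, the multipliers at which some relaxation of this class is exact form a half-line, and membership depends only on $L(u)$. A relaxation of the class that is exact at the endpoint attains $z^\circ$. By Lemma 4.3 it suffices to test a given $u$, and to produce such a relaxation, in $O(n\log n)$ operations.

If $J=J(u)$ is infeasible, the test fails. Otherwise let $U$ be the set of items of $L(u)$ outside $J$. If $U=\emptyset$, the relaxation $2^{\mathcal N}$ is exact. So let $y_0$ be the first item of $U$, and let $A\subseteq J$ be the set of items preceding it. Denote by $J_e$ and $U_e$ the items of $J$ and of $U$ that precede $e$.

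We claim that the test succeeds iff one of the following holds:

(a) $r(A\cup U)=|A|$;

(b) for some $x\in J\setminus A$, $\ r(A\cup U_x)=|A|$ and $r((A\cup U)+x)=|A|+1$;

(c) for some $y\in U-y_0$, $\ r((A\cup U)-y)=|A|$ and $r(J_y\cup U)=|J_y|$.

For sufficiency, use the sets named in the condition as $S_1$ and $S_2$, with $S_1=S_2$ in case (a), and put $\rho_i=r(S_i)$. This gives a relaxation of type (i), (ii) or (iii) respectively in Proposition 3.2. It contains $J$, and it does not contain $J_e+e$ for any $e\in U$. So its greedy set is $J$, and it is exact at $u$.

For necessity, take an exact relaxation described as in Proposition 3.2. Its greedy set is $J$, and $r(S_i)\le\rho_i$ because it contains $\mathcal K$. Each $e\in U$ is rejected by some constraint $i$, which means that

$$e\in S_i,\qquad J\cap S_i\subseteq J_e,\qquad |J\cap S_i|=\rho_i.$$

In particular $U\subseteq S_2$. Since one item raises the rank by at most one and $J$ is feasible, such a constraint $i$ satisfies

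$$r(B\cup V)=|B|\quad\text{whenever }J\cap S_i\subseteq B\subseteq J\text{ and }V\subseteq U\cap S_i.\tag{2}$$

If constraint 2 rejects $y_0$, then (2) gives (a). Otherwise constraint 1 rejects $y_0$, so $J\cap S_1\subseteq A$ and

$$r(A\cup V)=|A|\quad\text{for all }V\subseteq U\cap S_1.\tag{3}$$

If $U\subseteq S_1$ we again have (a). We may thus assume that $U\setminus S_1$ is nonempty. Its items are rejected by constraint 2, so $|J\cap S_2|=\rho_2$ and the type is not (i).

In type (ii), $J\cap S_2=(J\cap S_1)+x$ for some item $x$. If $x\in A$, then (2) gives (a). Otherwise (2) gives the second equality of (b). Every item of $U\setminus S_1$ follows $x$, so $U_x\subseteq S_1$, and (3) gives the first.

In type (iii), $J$ contains all but one of the items of $S_2\setminus S_1$. So $U\setminus S_1=\{y\}$, with $y\ne y_0$ and $J\cap S_2\subseteq J_y$. Now (3) and (2) give (c). This proves the claim.

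As $x$ and $y$ move along the list, each of the four sets in (b) and (c) undergoes $O(n)$ insertions and deletions in total. Store each set in a balanced tree ordered by weight, recording the size and weight of every subtree. An update or a rank evaluation then takes $O(\log n)$ operations. □

**Example 4.7:** In Example 1.3 we have $u_{lp}=1$. For $0\le u<1$ the list is $(1,\dots,6)$, with prefix ranks $1,1,2,2,3,3$. So $J=\{1,3,5\}$ is feasible and $u^*=0$.

Here $A=\{1\}$ and $U=\{2,4,6\}$. Condition (a) fails because $r(A\cup U)=3$. Condition (b) fails for $x=3$ because $r(\{1,2,3,4,6\})=3$, and for $x=5$ because $r(\{1,2,4\})=2$. Condition (c) fails because $r(\{1,2,6\})=r(\{1,2,4\})=2$.

Hence $z^\circ=z_{lp}$ while $z^*=z$. By continuity in $c$, there are also instances with distinct ratios $c_i/a_i$ in which $\mathcal M^*$ closes almost all of the gap $z_{lp}-z$ and every greedy solvable knapsack closes almost none of it.

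## 5. LIMITS OF MATROIDAL RELAXATIONS

Knowing the best relaxation lets us find the exact worst case of the whole method.

**Proposition 5.1:** We have $z^*\le(2-1/R)\,z$. For every $R\ge1$ the factor is best possible.

*Proof:* If $R=1$, then $\mathcal K$ is a matroid and $z^*=z$. Let $R\ge2$. By continuity in $c$ we may assume that no two pairs among the lines $d_1,\dots,d_n,0$ cross at the same multiplier. If $u^*=0$, then $z^*=z$.

Otherwise write $u=u^*$, $d=d(u)$, $I=J(u)$ and $s=b-a(I)$, so that $z^*=c(I)+us$. Just below $u$ the set $J(\cdot)$ is an infeasible set $I'$, and the list differs from $L(u)$ in one of two ways.

(α) An item $y$ with $d_y=0$ is appended. Let $P$ be the set of all items of $L(u)$. Then $I'=I+y$.

(β) Two consecutive items $x,y$, with $d_x=d_y>0$ and $a_x<a_y$, are interchanged. Let $P$ be the set of items preceding them. Only one prefix changes and $a(I')>a(I)$. Hence $x\in I$, $y\notin I$, $I'=I-x+y$ and $r(P+x+y)=r(P)+1$.

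In both cases $a_y>s$ and $r(P+y)=r(P)+1$. Put $B=I\cap P$. There is a feasible set $F\subseteq P+y$ with $y\in F$ and $|F|=|B|+1$.

Suppose first that $F$ contains an item $e\in P\setminus I$. The rank did not increase at $e$, so $I+e$ is infeasible and $a_e>s$. Since $d_e,d_y\ge0$,

$$z\ge c_e+c_y\ge u(a_e+a_y)>2us.$$

Thus $z^*\le3z/2\le(2-1/R)z$.

Otherwise $F=B+y$. This excludes (α), where $B+y=I'$ is infeasible, so we are in case (β). The set $T=I\setminus(B+x)$ has at most $R-1$ items, each with $d_i\le d_x$. The set $B+x+y$ is infeasible, so $b<a(B)+a_x+a_y$. Using $d_x=d_y$, we get

$$z^*=d(I)+ub<c(B+y)+ua_x+d(T)\le z+ua_x+(R-1)d_x\le z+(R-1)c_x.$$

On the other hand $s<a_y-a_x$, so

$$z^*<c(I)+u(a_y-a_x)=c(I)+c_y-c_x\le2z-c_x.$$

Adding $R-1$ times the second estimate to the first gives $Rz^*\le(2R-1)z$.

For sharpness with $R\ge2$, take $R$ items of weight and profit 1, and one item of weight $b>R$ and profit $R$. Then $z=R$. For $u<(R-1)/(b-1)$ the heavy item comes first, and $J(u)$ contains it together with $R-1$ light items. At $u=(R-1)/(b-1)$ the set $J(u)$ consists of the light items. Hence

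$$z^*=R+\frac{(b-R)(R-1)}{b-1},$$

which tends to $2R-1$ as $b\to\infty$. □

With real profits, the running time of Proposition 4.4 is within a logarithmic factor of the best possible. We use the theorem of Ben-Or (1983): an algebraic computation tree deciding membership in a subset of $\mathbb R^m$ with $C$ connected components has depth $\Omega(\log C-m)$.

**Proposition 5.2:** An algebraic computation tree that computes $z^*$ for arbitrary positive real profits has depth $\Omega(n\log n)$.

*Proof:* Let $n=2m$ and $b=2m+1$. Take a set $X$ of $m$ items of weight 2, with profits $\gamma_1,\dots,\gamma_m>0$ summing to $m(m+1)/2$. For $j=1,\dots,m$, add an item $y_j$ of weight $2(m-j)+3$ and profit $m+1-j$. We show that $z^*=c(X)$ iff $\gamma$ is a permutation of $(1,\dots,m)$. Ben-Or's theorem then applies with $C=m!$.

If $\gamma$ is a permutation, every prefix of $L(0)$ consists of $p$ items of $X$ and of $y_1,\dots,y_q$, with $q\le p$. Its rank is $p$, since $2p+2(m-q)+3>b$. So $J(0)=X$ and $z^*=c(X)$.

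Conversely, let $z^*=c(X)$. As $z^*=w_{\mathcal K}(u^*)\ge c(X)+u^*$, we have $u^*=0$ and $c(J(0))=c(X)$. Put $Q_\tau=\{i:c_i\ge\tau\}$. Then

$$0=c(J(0))-c(X)=\int_0^\infty\bigl(r(Q_\tau)-|X\cap Q_\tau|\bigr)\,d\tau.$$

The integrand is a nonnegative left-continuous step function, so it vanishes for all $\tau>0$. For $\tau=m+1-j$ the set $Q_\tau$ contains $y_j$, which fits together with any $j-1$ items of $X$. Hence $|X\cap Q_\tau|\ge j$. So the $j$-th largest $\gamma_i$ is at least $m+1-j$ for every $j$, and the prescribed sum forces equality. □

Finally, one may try to improve the bound by intersecting several matroids.

**Proposition 5.3:** For each fixed $q\ge2$, it is NP-hard to compute the least value of $z(\mathcal M_1\cap\dots\cap\mathcal M_q)$ over matroidal relaxations $\mathcal M_1,\dots,\mathcal M_q$. This remains true if the $\mathcal M_j$ must be greedy solvable knapsacks.

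*Proof:* Take an instance of PARTITION (Karp (1972)), consisting of positive integers with sum $2T$, and append $q-2$ copies of $T$. The resulting numbers $p_i$, $i\in E$, split into $q$ groups of sum $T$ iff the instance has a solution.

Give item $i\in E$ weight $2p_i$ and profit 1. Add an item $y$ of weight $2(q-1)T+2$ and profit $q$, and let $b=2qT+1$. Then $E$ is feasible with slack 1. For $A\subseteq E$, the set $A+y$ is infeasible iff $p(A)\ge T$.

Let $\mathcal M=\bigcap_j\mathcal M_j$. Since $w_{\mathcal M}(u)\ge|E|+u$, we have $z(\mathcal M)\le|E|$ iff $w_{\mathcal M}(0)\le|E|$. This holds iff every member of $\mathcal M$ containing $y$ omits at least $q$ items of $E$.

Each $\mathcal M_j$ contains $E$, so it has at most one minimal dependent set. Such a set has the form $A_j+y$, with $A_j\subseteq E$ and $p(A_j)\ge T$. For $H\subseteq E$, the set $(E\setminus H)+y$ belongs to $\mathcal M$ iff $H$ meets every $A_j$ that exists. All such $H$ have at least $q$ items iff all $q$ sets $A_j$ exist and are pairwise disjoint. In that case each $A_j$ has sum exactly $T$.

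Conversely, given such a splitting, the greedy solvable knapsacks $\mathcal M_j=\{I:|I\cap(A_j+y)|\le|A_j|\}$ are relaxations and give $z(\mathcal M)\le|E|$. So the least bound is at most $|E|$ iff the PARTITION instance has a solution. □

## 6. CONCLUSIONS

Greedy solvable knapsacks can be recognized in linear time. For given profits, the best matroidal relaxation of a knapsack is a nested matroid that can be built in $O(n\log^2n)$ operations. The best relaxation among greedy solvable knapsacks is obtained just as fast, although its bound can be strictly weaker. This answers the question of Amado & Barcia (1992) for both classes. With two matroids the problem becomes NP-hard.

A factor $\log n$ remains between our upper and lower bounds on the time needed to compute $z^*$. We have made no computational experiments, so the value of $z^*$ within a branch and bound code is still to be assessed.
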